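# Iterated filtering and smoothing on likelihood ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated filtering and iterated smoothing fit partially observed Markov process models by letting the parameters follow a random walk. They are often applied when the likelihood has a ridge, but existing theory does not say which point of the ridge they return. We show that iterated filtering with perturbation scale $\sigma$ maximizes the log likelihood minus $\frac{\sigma}{2}\operatorname{tr}H^{1/2}$, where $H$ is the observed information. The ridge may be singular or disconnected, and polynomially many particles suffice to produce the effect. Under slow cooling, the swarm collapses onto the flattest maxima although the data cannot distinguish them from the others. On a smooth ridge we locate the exact cooling threshold for collapse. For smoothing over a long time series the penalty gains a second term, which can reverse the preference in a misspecified model. At a critical perturbation size, the smoothed parameter follows a least-action curve along the ridge, and averaging it can lose log likelihood in proportion to the length of the series.

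**Keywords** Iterated filtering; Iterated smoothing; Identifiability; Sequential Monte Carlo; Implicit regularization

## 1 Introduction

A mechanistic partially observed Markov process (POMP) model often has more parameters than the data can determine. Its likelihood is then maximized, exactly or nearly, along a ridge. When the latent process is available only through a simulator, a standard way to explore the likelihood is to perturb the parameters inside a particle filter. Ionides et al. (2006, 2011) used this device to approximate the score. Doucet et al. (2013) approximated two derivatives by smoothing with white noise perturbations. The IS2 algorithm of Nguyen and Ionides (2017) combines smoothing with a random walk, and its authors note that for long series its update approaches the time average of the smoothed parameters. The IF2 algorithm of Ionides et al. (2015) instead carries the whole parameter swarm from one pass to the next. From experiments with a malaria model, Nguyen and Ionides (2017) suggested that averaging puts IS2 at a disadvantage on non-linear ridges.

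The available theory does not resolve what happens on a ridge. Ionides et al. (2015) showed that the limiting IF2 swarm concentrates near the maximum as the perturbations shrink. Gerber and Douc (2022) and Chen et al. (2024) proved consistency with perturbations that decrease during the run. None of these results says how the swarm is distributed among the maximizers. Without perturbations, repeated Bayes updates leave it spread over the ridge (Hwang 1980), and data cloning uses this to diagnose non-identifiability (Lele et al. 2010). One might expect perturbations to spread the swarm further. We find that they can make it collapse.

This paper makes three contributions. First, we identify the penalized likelihood that IF2 maximizes, with no assumption on the geometry of the ridge. Second, we determine how the selected point depends on the cooling schedule, and where selection ceases. Third, we describe random walk smoothing on a ridge for long, possibly misspecified, time series. This yields a regime in which the suggestion of Nguyen and Ionides (2017) is a theorem.

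The quantity $\frac12\operatorname{tr}H^{1/2}$ is the zero-point energy of a harmonic oscillator. It is known to determine where the ground state of a Schrödinger operator concentrates, both among isolated wells (Simon 1983) and along a manifold of minima (Helffer and Sjöstrand 1986). The same mechanism is called survival of the flattest in population biology (Wilke et al. 2001; Lorenzi and Pouchol 2020), and a trace penalty arises for noisy gradient descent (Blanc et al. 2020). We borrow the local harmonic approximation from this literature. Its spectral arguments do not carry over directly, because our kernels are not symmetric, change with time, and may depend on random data.

Section 2 sets out the notation. Section 3 treats iterated filtering for a fixed dataset, and Sect. 4 treats smoothing for a long series. Section 5 gives examples, and Sect. 6 discusses the scope of the results. All proofs are in the appendix.

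## 2 Notation and problem definition

Consider a POMP model with initial density $\mu$, transition densities $f_n$, measurement densities $g_n$ and data $y_{1:N}$. The likelihood of a parameter path $\vartheta_{0:N}$ in $\mathbb R^d$ is

$$\check{\mathcal L}(\vartheta_{0:N})=\int\mu(x_0;\vartheta_0)\prod_{n=1}^N f_n(x_n|x_{n-1};\vartheta_n)\,g_n(y_n|x_n;\vartheta_n)\,dx_{0:N}.$$

We write $\check\ell=\log\check{\mathcal L}$, so that the ordinary log likelihood is $\ell(\theta)=\check\ell(\theta,\dots,\theta)$.

Perturbations are Gaussian with covariance proportional to the identity. A general covariance $\Psi$ reduces to this case by a linear change of coordinates, which replaces each information matrix $H$ below by $\Psi^{1/2}H\Psi^{1/2}$.

One iteration of IF2 runs a bootstrap particle filter through the data, perturbing the parameters at every time point. The final parameter particles start the next iteration. Let $Z=(Z^0,\dots,Z^N)$ be standard normal, set $W^n=(N+1)^{-1/2}(Z^0+\dots+Z^n)$, and define the kernel

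$$K_\sigma\varphi(\theta)=\mathbb E\big[\check{\mathcal L}(\theta+\sigma W^0,\dots,\theta+\sigma W^N)\,\varphi(\theta+\sigma W^N)\big].$$

Thus $\sigma$ is the standard deviation of the total perturbation in one pass. Given an initial law $\pi$ and a cooling schedule $(\sigma_m)$, put $\nu_M=\pi K_{\sigma_1}\cdots K_{\sigma_M}$ and denote its total mass by $|\nu_M|$. As the number of particles grows, the swarm after $M$ iterations approaches the law $\nu_M/|\nu_M|$. We let $\Theta_M$ be a draw from this law. Our problem is to locate $\Theta_M$ when $\ell$ has many maximizers.

The letters $c$ and $C$ denote positive constants whose values may change.

## 3 Iterated filtering on a ridge

In this section the data are fixed. We rescale the likelihood so that $\sup\ell=0$, and write $V=-\ell$, $H=\nabla^2V$ and $\mathcal R=\{V=0\}$.

**Assumption 1** The function $\check{\mathcal L}$ has bounded continuous derivatives of orders one, two and three.

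On $\{V\le1\}$ define

$$U=\tfrac12\operatorname{tr}H_+^{1/2},\qquad F_\sigma=V+\sigma U,$$

where $H_+$ is the positive part of $H$. Elsewhere put $F_\sigma=\infty$. Let $F_\sigma^*=\inf F_\sigma$, and let $\mathcal S_\sigma$ be the set of points within distance $\sigma^{1/4}$ of

$$\{z:F_\sigma(z)\le F_\sigma^*+\sigma^{101/100}\}.$$

We have not optimized the exponents. What matters is that the tolerance is of smaller order than the penalty $\sigma U$.

**Theorem 1** *Suppose Assumption 1. Suppose also that $F_\sigma$ has a minimizer, and that $\pi$ has density at least $\pi_0>0$ on the unit ball around it. Let $\sigma_m=\sigma$ for all $m$. There is a $\sigma_0>0$, depending only on $d$, $N$, $\pi_0$ and the bounds in Assumption 1, such that for $\sigma<\sigma_0$ and $\sigma^{-5/4}\le M\le\exp(\sigma^{-1/200})$,*

$$\mathbb P(\Theta_M\in\mathcal S_\sigma)\ge1-2\exp(-\sigma^{-1/5}).$$

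Because the theorem is uniform over likelihoods, it covers weak identifiability. If the log likelihood varies by $o(\sigma)$ along a ridge, the penalty decides the outcome. Variation of order $\sigma$ competes with the penalty on equal terms.

For a cooled algorithm, set $U_*=\lim_{\epsilon\downarrow0}\inf\{U(\theta):V(\theta)\le\epsilon\}$. This value is attained on $\mathcal R$ whenever $\{V\le\epsilon\}$ is bounded for some $\epsilon>0$.

**Theorem 2** *Suppose Assumption 1, and that $U_*$ is attained on $\mathcal R$. Let $\sigma_m=\kappa m^{-a}$ with $\kappa>0$ and $0<a<1$. For every initial law, $V(\Theta_M)\to0$ and $U(\Theta_M)\to U_*$ in probability.*

The selection is global, and $\mathcal R$ may have singularities, components of different dimensions, or degenerate Hessians. Faster cooling makes lower-order effects relevant, so for it we require a smooth ridge.

**Assumption 2** The set $\mathcal R$ is a nonempty compact $C^2$ submanifold, without boundary, of codimension $k\ge1$. The matrix $H$ has rank $k$ on $\mathcal R$, and $V$ is bounded away from zero outside each neighborhood of $\mathcal R$.

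**Theorem 3** *Suppose Assumptions 1 and 2. Let $\pi$ have a bounded density that is bounded away from zero near $\mathcal R$, and let $m\sigma_m\to\kappa\in[0,\infty)$. On $\mathcal R$ define*

$$U_\kappa=\operatorname{tr}\Big[H\big\{I+(I+4\kappa^2H)^{1/2}\big\}^{-1}\Big].$$

*Then $\operatorname{dist}(\Theta_M,\mathcal R)\to0$ in probability, and the following dichotomy holds.*

*(a) If $\sum_m m\sigma_m^2=\infty$, then $\Theta_M$ converges in probability to the set of minimizers of $U_\kappa$.*

*(b) If $\sum_m m\sigma_m^2<\infty$, then every limit law of $\Theta_M$ has a density on $\mathcal R$ that is bounded above and bounded away from zero.*

We have $U_0=\frac12\operatorname{tr}H$, and $\kappa U_\kappa\to U$ as $\kappa\to\infty$. The schedules $\kappa/m$ therefore interpolate between two notions of flatness. Geometric cooling falls under (b).

The selection also occurs in the implemented algorithm at polynomial cost.

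**Theorem 4** *Suppose the hypotheses of Theorem 1 on the likelihood and on $\pi$, and let the $g_n$ be bounded. Run IF2 with multinomial resampling, $J$ particles drawn independently from $\pi$, a sufficiently small constant scale $\sigma$, and $M=\lceil\sigma^{-51/50}\rceil$ iterations. With probability at least $1-\sigma-CM^{d+1}/J$, all but a fraction $\sigma$ of the final particles lie in $\mathcal S_\sigma$.*

## 4 Iterated smoothing on a ridge

We now let $N\to\infty$ and study one smoothing pass. The parameter path has prior $\vartheta_0=\theta_0$ and $\vartheta_n=\vartheta_{n-1}+\tau Z_n$, with independent standard normal $Z_n$. The smoothing law $\check{\mathbb P}$ is this prior reweighted by $\check{\mathcal L}$. The long-series form of the IS2 update, computed with exact smoothing, is

$$\bar\theta=\frac1N\sum_{n=1}^N\check{\mathbb E}[\vartheta_n].$$

**Assumption 3** The data come from a stationary process $(Y_n)$ with exponentially decaying $\beta$-mixing coefficients, which need not belong to the model. Up to a parameter-free term and a uniformly bounded error,

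$$\check\ell(\vartheta_{0:N})=\sum_{n=1}^N\phi(Y_n,\vartheta_n;Y_{n-1},\vartheta_{n-1};\dots),$$

where $\vartheta_i=\vartheta_0$ for $i<0$. The function $\phi$ is bounded and three times continuously differentiable in the parameters. Each derivative of order at most three that involves lag $j$ is bounded by $Ce^{-cj}$. Altering the arguments at lags $j$ and beyond changes $\phi$ and these derivatives by at most $Ce^{-cj}$.

Here $\phi$ is the conditional log likelihood of one observation. The assumption expresses exponential forgetting of the filter and its derivatives, as studied for strongly mixing models by Cappé et al. (2005).

Let $\ell_n(\theta)$ be the $n$th summand evaluated on the constant path $\theta$. In this section $V=\sup\mathbb E\ell_0-\mathbb E\ell_0$, and $H$ and $\mathcal R$ are defined from this $V$.

**Assumption 4** The function $V$ satisfies Assumption 2, the ridge $\mathcal R$ is connected, and $\ell_0$ is almost surely constant on $\mathcal R$.

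The last condition says that the points of the ridge are observationally equivalent. On $\mathcal R$ define

$$\Sigma=\sum_{j\in\mathbb Z}\operatorname{Cov}(\nabla\ell_0,\nabla\ell_j),\qquad\widetilde U=\tfrac12\operatorname{tr}H^{1/2}-\tfrac14\operatorname{tr}(H^{-1/2}\Sigma),$$

where the inverse is taken on the normal space of $\mathcal R$. For an absolutely continuous curve $z:[0,1]\to\mathcal R$ with $z(0)=\theta_0$, set

$$I_T(z)=\int_0^1\Big\{\frac{|\dot z(t)|^2}{2T^2}+\widetilde U(z(t))\Big\}dt.$$

For all other curves put $I_T=\infty$.

**Theorem 5** *Suppose Assumptions 3 and 4. Let $\theta_0\in\mathcal R$ and $\tau=\kappa N^{-a}$, with $\kappa>0$ and $0<a<1$. The following limits hold in probability over the data.*

*(a) If $a<2/3$, then $N^{-1}\sum_n\check{\mathbb P}(\vartheta_n\in O)\to1$ for each neighborhood $O$ of the set of minimizers of $\widetilde U$.*

*(b) If $a=2/3$, then under $\check{\mathbb P}$ the uniform distance from $t\mapsto\vartheta_{\lfloor Nt\rfloor}$ to the set of minimizers of $I_T$ tends to zero in probability, where $T=\kappa^{3/2}$.*

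*(c) If $a>2/3$, then $\max_n|\vartheta_n-\theta_0|$ tends to zero in probability under $\check{\mathbb P}$.*

In a correctly specified model $\Sigma=H$, so $\widetilde U=\frac14\operatorname{tr}H^{1/2}$ and the flattest point is again preferred. If instead $\Sigma=vH$ with $v>2$, the smoother prefers the sharpest point.

**Corollary 1** *In case (b), suppose that $\mathcal R$ bounds a strictly convex body and that $\theta_0$ is not a critical point of $\widetilde U$ on $\mathcal R$. Then for some $c>0$, with probability tending to one,*

$$\ell(\bar\theta)\le\ell(\theta_0)-cN.$$

*In contrast, a draw of the final parameter $\vartheta_N$ satisfies $\ell(\vartheta_N)=\ell(\theta_0)+o_P(N)$.*

IF2 passes the law of $\vartheta_N$ to its next iteration. If $\mathcal R$ is a single point, the average $\bar\theta$ also loses only $o_P(N)$. The loss in Corollary 1 therefore comes from combining averaging with a curved ridge. Table 1 collects the results.

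**Table 1** Limiting location on a smooth ridge

| Method | Perturbation | Location |
|---|---|---|
| IF2 | $\sigma_m=\kappa m^{-a}$, $0<a<1$ | Minimizers of $\operatorname{tr}H^{1/2}$ |
| IF2 | $m\sigma_m\to\kappa>0$ | Minimizers of $U_\kappa$ |
| IF2 | $m\sigma_m\to0$, $\sum m\sigma_m^2=\infty$ | Minimizers of $\operatorname{tr}H$ |
| IF2 | $m\sigma_m\to0$, $\sum m\sigma_m^2<\infty$ | Whole ridge |
| Smoothing | $\tau=\kappa N^{-a}$, $0<a<2/3$ | Minimizers of $\widetilde U$ |
| Smoothing | $\tau=\kappa N^{-2/3}$ | Least-action curve |
| Smoothing | $\tau=\kappa N^{-a}$, $2/3<a<1$ | Starting point |

## 5 Examples

### 5.1 Two indistinguishable transmission routes

Suppose that case counts, not all zero, are modeled as independent Poisson variables with mean $\beta_1+\beta_2$. Only the sum is identifiable. Let $h$ be its observed information, and take $\Psi=\operatorname{diag}(\psi_1^2,\psi_2^2)$.

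With the customary transformation $\theta_i=\log\beta_i$, the penalty on the ridge is

$$U=\tfrac12\{h(\psi_1^2\beta_1^2+\psi_2^2\beta_2^2)\}^{1/2}.$$

By Theorem 2, the swarm converges from every starting point to the maximizer with $\beta_1/\beta_2=\psi_2^2/\psi_1^2$. The apparent importance of each route is set entirely by the tuning constants.

With $\beta_i=\theta_i^2$, the penalty becomes $U=\{h(\psi_1^2\beta_1+\psi_2^2\beta_2)\}^{1/2}$. If $\psi_1<\psi_2$, the swarm now reports that the second route is absent.

### 5.2 Overdispersed counts

Keep $\beta_i=\theta_i^2$ and $\psi_1<\psi_2$. Model independent, identically distributed bounded counts as binomial with success probability $p(\beta_1+\beta_2)$, where $p(\beta)=1/4+\beta/(2+2\beta)$. Suppose that the true mean is matched by some $\beta>0$, but that the true variance is $v$ times the binomial variance.

Then $\Sigma=vH$ and $\widetilde U=(1-v/2)U$. By Theorem 5(a), smoothing selects $\beta_2=0$ when $v<2$ and selects $\beta_1=0$ when $v>2$. The ridge is an ellipse, so Corollary 1 applies whenever $v\ne2$ and the starting point on the ridge has both rates positive.

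## 6 Conclusion

Random walk perturbations impose a penalty on the likelihood, and the penalty determines the answer in directions where the data are silent. Collapse of the swarm, or agreement between searches from different starting points, is therefore not by itself evidence of identifiability. Since the selected point generally depends on $\Psi$, repeating a search with different relative perturbation sizes is a more informative check.

Theorem 4 is our only result for a finite number of particles, and it concerns one run length. The other theorems describe the distributions that the particle algorithms approximate. We have not determined how many particles are needed to follow these distributions over long runs. Nor have we treated fixed-lag smoothing or the finite-$N$ Newton step of IS2.

## Appendix: Proofs

### Gaussian preliminaries

Let $Z$ be a standard normal vector, $Q$ a nonnegative quadratic form and $\alpha$ an affine function. Put $\Phi(w)=\alpha(w)-Q(w)-|w|^2/2$.

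**(G1)** Under the law proportional to $e^{-Q}d\mathbb P$, the vector $Z$ is centered normal with covariance at most $I$. In particular, convex functions of $Z$ have no larger expectation than under $\mathbb P$.

**(G2)** Completing the square gives $\mathbb Ee^{\alpha-Q}=e^{\max\Phi}\,\mathbb Ee^{-Q}$. If $D=-D$, then expanding about any $w$ and using $\cosh\ge1$ gives

$$\mathbb E[e^{\alpha-Q};Z\in w+D]\ge e^{\Phi(w)}\,\mathbb E[e^{-Q};Z\in D].$$

**(G3)** Let $x_1,\dots,x_L$ be a random walk from $0$ with $\mathcal N(0,\sigma^2I)$ steps. For bounded $H\succeq0$,

$$\log\mathbb E\exp\Big(-\tfrac12\sum_m x_m^\top Hx_m\Big)=-\tfrac12L\sigma\operatorname{tr}H^{1/2}+O(1+L\sigma^3).$$

Indeed, by a tridiagonal determinant, an eigenvalue $h$ contributes the factor $\{\cosh((L+\frac12)\omega)/\cosh(\omega/2)\}^{-1/2}$, where $2\cosh\omega=2+\sigma^2h$. The expectation is nonincreasing in each step variance.

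### Estimates for a block of iterations

Under Assumption 1, $V$ has bounded derivatives up to order three on a ball of fixed radius about each point of $\{V\le1\}$. Since $V\ge0$, we have $|\nabla V|^2\le CV$ on this set, so $\sqrt{V\wedge1}$ is Lipschitz.

For an iteration from $\theta$ to $\theta'=\theta+\sigma W^N$, the Lipschitz property of $\check{\mathcal L}$ gives

$$\check\ell\le-(V(\theta)\wedge1)+C\sigma|Z|.\tag{1}$$

If $V(z)\le1$, and $|\theta'-z|$ and $\sigma|Z|$ are small, expansion about the constant path $\theta'$ gives

$$\check\ell=-V(\theta')+\sigma b(z)\cdot Z+O(\sigma|Z||\theta'-z|+\sigma^2|Z|^2),\qquad|b(z)|\le C.\tag{2}$$

The *mass* of an event is its prior expectation weighted by the likelihood factors. By (1) and the Cauchy–Schwarz inequality, an event of prior probability $p$ has mass at most

$$p^{1/2}\exp\Big(C\sum_m\sigma_m\Big),\tag{3}$$

where the sum is over the iterations concerned.

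Fix $0<\eta\le1/50$, and put $L_\sigma=\lceil\sigma^{-1-\eta}\rceil$ and $A=2+\sup U$. Throughout, $\sigma$ is sufficiently small.

**Lemma 1** *There is a map $\theta\mapsto z(\theta)$, depending on $\sigma$, with $|z(\theta)-\theta|\le2\sigma^{1/2-5\eta}$ and the following properties. Put $e(\theta)=F_\sigma(z(\theta))\wedge A\sigma$. Let $K$ be the kernel of $L\le2L_\sigma$ iterations with scales in $[\sigma,(1+\zeta)\sigma]$, where $0\le\zeta\le1$. Then*

$$K1(\theta)\le\exp\{C_1-Le(\theta)\}.\tag{4}$$

*If also $L\ge L_\sigma$, $F_\sigma(z)\le A\sigma$ and $|\theta-z|\le2\sigma^{1/2-5\eta}$, then*

$$K\big(\theta,B(z,\sqrt\sigma)\big)\ge c\sigma^{d\eta/2}\exp\{-LF_\sigma(z)-C\zeta L\sigma-C|\theta-z|^2/\sigma\}.\tag{5}$$

*Proof.* Let $Z_m$ and $\theta_m$ be the noise and endpoint of iteration $m$. Let $\mathcal G$ be the event that $|Z_m|\le\sigma^{-2\eta}$ and $|\theta_m-\theta|\le\sigma^{1/2-2\eta}$ for all $m$. Gaussian tail bounds and (3) show that $\mathcal G^c$ has mass at most $\exp(-c\sigma^{-3\eta})$, which is less than $e^{-AL\sigma}$.

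If $V(\theta)\ge\sigma^{1-5\eta}$, take $z(\theta)=\theta$. On $\mathcal G$ we have $V(\theta_m)\wedge1\ge\sigma^{1-5\eta}/2$, so (1) gives (4).

Otherwise, put $\epsilon=\sigma^{5\eta}$ and let $z=z(\theta)$ be a measurably chosen minimizer of $V+\frac\epsilon2|\cdot-\theta|^2$. Then $|z-\theta|^2\le2\sigma^{1-10\eta}$ and $H(z)+\epsilon I\succeq0$. Expanding the minimized function about $z$ gives, on $\mathcal G$,

$$\sum_mV(\theta_m)\ge LV(z)+\tfrac12\sum_m(\theta_m-z)^\top\{H(z)+\epsilon I\}(\theta_m-z)-C.$$

Here we used that $L\epsilon\sigma^{1-4\eta}$ and $L\sigma^{3/2-15\eta}$ are bounded. The errors in (2) sum to $O(\sigma^{1/2-8\eta})$.

Apply (G2) to the resulting bound, after removing the term $LV(z)$. Dropping the nonnegative quadratic shows that $\max\Phi\le CL\sigma^2$. Now (G3) gives (4), because $H+\epsilon I\succeq H_+$.

For (5), let $x_m$ be the walk from $0$ driven by the $Z_m$, and define

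$$D=\{|Z_m|\le\sigma^{-2\eta}\text{ and }|x_m|\le\sigma^{1/2-2\eta}\text{ for all }m,\ |x_L|\le\sqrt\sigma\}.$$

Let $w$ be the smallest noise vector that moves $\theta$ linearly to $z$ in $\lceil1/\sigma\rceil$ iterations and then holds it there. On $w+D$, the total log weight is at least

$$-LV(z)-C+\sum_m\Big\{\sigma_mb(z)\cdot Z_m-\nabla V(z)\cdot(\theta_m-z)-\tfrac12(\theta_m-z)^\top H_+(z)(\theta_m-z)\Big\}.$$

Write the sum as $\alpha-Q$, where $Q=\frac12\sum x_m^\top H_+x_m$. Since $|\nabla V(z)|\le C\sqrt\sigma$, we have $\Phi(w)\ge-C-C|\theta-z|^2/\sigma$.

Under the tilted law in (G1), the last condition in $D$ has probability at least $c(L\sigma)^{-d/2}$. The other conditions fail with probability at most $\exp(-c\sigma^{-3\eta})$. Thus (G2) and (G3) give (5). ∎

Multiplying these bounds determines the average rate at which mass is lost over a run. To locate the final swarm we need this rate over a short final stretch. The next lemma passes from one to the other by repeated halving.

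**Lemma 2** *Let $\sigma_m$ be constant or equal to $\kappa m^{-a}$ with $0<a<1$. Put $\sigma=\sigma_M$, $L=L_\sigma$ and*

$$\rho(q)=\frac1{qL}\log\frac{|\nu_{M-qL}|}{|\nu_M|}.$$

*Let $q_0=\lceil\sigma^{-10\eta}\rceil$ and $q_1=2^jq_0$, with $q_1L\le M/2$. Set $\delta=(j+1)\sigma^\eta\log(1/\sigma)$, and add $q_1L/M$ to $\delta$ in the cooled case. Suppose that $\rho(q_1)\le(A-1)\sigma$ and that $\delta$ is below a small constant. Then, with probability at least $1-2e^{-q_0}$, $\Theta_M$ is within $\sigma^{1/4}$ of a point $z$ with $F_\sigma(z)\le\rho(q_1)+C\delta\sigma$.*

*Proof.* Let $q_0\le q\le q_1/2$, and suppose that $\rho(2q)\le(A-\frac12)\sigma$. We claim that

$$\rho(q)\le\rho(2q)+C\sigma\{\sigma^\eta\log(1/\sigma)+\zeta\},\tag{6}$$

where $\zeta=0$ for a constant scale and $\zeta=4qL/M$ otherwise.

Put $t_l=M-2qL+lL$ and $\rho'=(qL)^{-1}\log(|\nu_{t_0}|/|\nu_{t_q}|)$. Since $2\rho(2q)=\rho'+\rho(q)$, we may assume $\rho'<\rho(2q)$. Set $y=\rho'+(C_1+1)/L$, which is less than $A\sigma$.

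By (4), the paths with $e(\theta_{t_l})\ge y$ for all $0\le l<q$ carry at most a fraction $e^{-q}$ of $|\nu_{t_q}|$. Classify the remaining paths by the first $l<q$ at which $e(\theta_{t_l})$ is smallest. Each later block before $t_q$ has at least this value of $e$, so (4) gives

$$\tfrac12|\nu_{t_q}|\le e^{C_1q}\sum_{l<q}\int_{\{e<y\}}\exp\{-(q-l)Le(\theta)\}\,\nu_{t_l}(d\theta).$$

One of these integrals is therefore at least $e^{-Cq}|\nu_{t_q}|$. For that $l$, apply (5) to each of the remaining $2q-l$ blocks, always with center $z(\theta)$. Reaching the center costs $C\sigma^{-10\eta}\le Cq$ in the exponent. Hence

$$|\nu_M|\ge|\nu_{t_q}|\exp\big[-qLy-Cq\{\log(1/\sigma)+\zeta L\sigma\}\big],$$

which proves (6). Summing (6) over the dyadic values of $q$ gives $\rho(q_0)\le\rho(q_1)+C\delta\sigma$. For small $\delta$, the hypothesis on $\rho(2q)$ is preserved at every step.

Now consider the last $q_0$ blocks, and let $y=\rho(q_0)+(C_1+1)/L<A\sigma$. As before, all but a fraction $e^{-q_0}$ of $|\nu_M|$ comes from paths that visit $\{e<y\}$ during these blocks. By (3), paths that move more than $\sigma^{1/2-12\eta}$ during them carry a fraction at most $\exp(C\sigma^{-11\eta}-c\sigma^{-13\eta})\le e^{-q_0}$. Every other path ends within $2\sigma^{1/2-12\eta}+2\sigma^{1/2-5\eta}\le\sigma^{1/4}$ of a point with $F_\sigma<y$. ∎

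### Proof of Theorem 1

Take $\eta=1/50$. Divide the first $m\ge L_\sigma$ iterations into blocks with lengths between $L_\sigma$ and $2L_\sigma$. Use (4), and use (5) centered at a minimizer of $F_\sigma$. The initial ball has $\pi$-measure at least $c\sigma^{d/2}$, so

$$\log|\nu_m|=-mF_\sigma^*+O\big(m\sigma^{1+\eta}\log(1/\sigma)\big).$$

Choose $q_1$ with $M/4\le q_1L_\sigma\le M/2$. Then $\rho(q_1)\le F_\sigma^*+C\sigma^{1+\eta}\log(1/\sigma)$. Also $j\le C\sigma^{-1/200}$, so $\delta=o(\sigma^{1/100})$. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

Choose $\eta$ with $a(1+12\eta)<1$, and let $z_*\in\mathcal R$ attain $U_*$. The definition of $U_*$ gives $F_\sigma^*/\sigma\to U_*$.

Working backward from $m$, give the block ending at $t$ the length $L_{\sigma_t}=o(t)$, and stop on passing below a large fixed time. At each of the finitely many possible stopping times, every ball about $z_*$ has positive mass, because the perturbations are Gaussian. Applying (4), and (5) centered at $z_*$, gives

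$$\log|\nu_m|=-\{U_*+o(1)\}\sum_{i\le m}\sigma_i.$$

Fix a small $\epsilon>0$ and choose $q_1$ with $\epsilon M/2\le q_1L_{\sigma_M}\le\epsilon M$. Since $\sum_{i\le M}\sigma_i=O(M\sigma_M)$, we obtain $\rho(q_1)\le\sigma_M\{U_*+C\epsilon+o(1)\}$ and $\delta\le\epsilon+o(1)$.

By Lemma 2, with probability tending to one, $\Theta_M$ is within $o(1)$ of a point where $V\le C\sigma_M$ and $U\le U_*+C\epsilon+o(1)$. Both $V$ and $U$ are uniformly continuous on $\{V\le1\}$. Letting $\epsilon\to0$ gives the required upper bounds, and the lower bound on $U$ follows from the definition of $U_*$. ∎

### Proof of Theorem 3

**Localization.** Let $z$ be the point of $\mathcal R$ nearest to $\theta_M$. Call iteration $m$ *regular* if $|Z_m|\le m^{1/10}$ and $|\theta_m-z|\le m^{-2/5}$. Let $\mathcal A$ be the event that all $m>M/2$ are regular.

Outside an event of prior probability at most $\exp(-cM^{1/5})$, the noise conditions hold for $m>M/2$, and the second half of the path has diameter at most $M^{-2/5}/4$. If $\mathcal A$ then fails, this half stays at distance at least $M^{-2/5}/4$ from $\mathcal R$. There $V\ge cM^{-4/5}$ by Assumption 2. By (1) and (3), $\mathcal A^c$ therefore has mass at most $\exp(-cM^{1/5})$.

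On $\mathcal A$, change variables from $\theta_0$ to $\theta_M=z+u$, with $u$ normal to $\mathcal R$ at $z$. The Jacobian is bounded above and below. The unnormalized density of $z$ is thus comparable to

$$p_M(z)=\int\mathbb E\Big[\pi(\theta_0)\prod_{m=1}^M\check{\mathcal L}_m;\mathcal A\Big]du,\qquad\theta_m=z+x_m,\quad x_m=u-\sum_{i=m+1}^M\sigma_iW_i^N,$$

where $\check{\mathcal L}_m$ is the weight of iteration $m$.

**Gaussian comparison.** For $0\le j\le M/2$, define

$$\Gamma_j(z)=\int\mathbb E\exp\Big(-\tfrac12\sum_{m>j}x_m^\top H(z)x_m\Big)du.$$

Let $\gamma_j$ be the corresponding centered Gaussian law of $u$ and the $Z_m$. After integrating out $u$, (G1) applies to the $Z_m$. Hence $\gamma_j[|x_m-u|^2]\le C/(m+1)$.

Given the $Z_m$, the vector $u$ has covariance $O(1/M)$. Its mean is the normal component of the average of $u-x_m$ over $m>j$, which has second moment $O(1/M)$. It follows that $\gamma_j[|x_m|^2]\le C/(m+1)$. Jensen's inequality now gives

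$$\Gamma_0\le\Gamma_j\le(j+1)^C\Gamma_0.$$

For a regular iteration with $m$ sufficiently large, (2) yields

$$\log\check{\mathcal L}_m=-\tfrac12x_m^\top H(z)x_m+\sigma_mb(z)\cdot Z_m+O(m^{-6/5}).\tag{7}$$

For the finitely many smaller $m$, this still holds as an upper bound.

Split $p_M$ according to the last irregular iteration $j$, with $j=0$ if there is none. Use (7) after $j$ and (1) up to $j$. Under $\gamma_j$, iteration $j$ is irregular with probability at most $C\exp(-cj^{1/5})$. By (G1), the variable

$$\exp\Big(C\sum_{m\le j}\sigma_m|Z_m|+\sum_{m>j}\sigma_mb(z)\cdot Z_m\Big)$$

has second moment at most $C(j+1)^C$. By Cauchy–Schwarz, the $j$th contribution is at most $C(j+1)^C\exp(-cj^{1/5})\Gamma_0$. Summing gives $p_M\le C\Gamma_0$.

For the reverse bound, fix a large $j$. With $\gamma_j$-probability at least $1/2$, all later iterations are regular, $|x_j|\le j^{-2/5}$, and $|\sum_{m>j}\sigma_mb\cdot Z_m|\le C$. Under $\gamma_j$, the variables $Z_1,\dots,Z_j$ are standard normal and independent of this event. With probability bounded below, they are small enough that the first $j$ weights and $\pi(\theta_0)$ are bounded below. Thus $p_M\ge c\Gamma_j\ge c\Gamma_0$. We have shown that $p_M\asymp\Gamma_0$, uniformly in $z$ and large $M$.

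**Evaluation.** Each nonzero eigenvalue $h$ of $H(z)$ contributes to $\Gamma_0$ a constant multiple of

$$P_M^{-1/2}\prod_{m=2}^M(1+\sigma_m^2P_{m-1})^{-1/2},\qquad P_1=h,\quad P_m=h+\frac{P_{m-1}}{1+\sigma_m^2P_{m-1}}.$$

The ratio $r_m=P_m/m$ lies in $[0,h]$ and satisfies

$$m(r_m-r_{m-1})=h-r_{m-1}-\kappa^2r_{m-1}^2+o(1).$$

The function $r\mapsto h-r-\kappa^2r^2$ has slope at most $-1$ on $[0,h]$. So $r_m$ converges to its root $2h/\{1+(1+4\kappa^2h)^{1/2}\}$, uniformly over the eigenvalues that occur. Consequently

$$\Gamma_0(z)\asymp M^{-k/2}\exp\Big[-\sum_{m\le M}m\sigma_m^2\{U_\kappa(z)+\epsilon_m(z)\}\Big],\qquad\sup_z|\epsilon_m(z)|\to0.$$

This is at least $M^{-C}$, so $\mathcal A^c$ is negligible. If the series diverges, the density concentrates on the minimizers of the continuous function $U_\kappa$. If it converges, the exponent is bounded uniformly in $z$ and $M$. ∎

### Proof of Theorem 4

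Take $\eta=1/50$, so that $M=L_\sigma$. Multiply the likelihood in each iteration by $e^{F_\sigma^*}$, which leaves the algorithm unchanged. Lemma 1 and the bound on $\mathcal G^c$ in its proof give

$$|\nu_M|\ge cM^{-d/2},\qquad\nu_M(\mathcal S_\sigma^c)\le C\exp(-\sigma^{-1/100}).$$

The algorithm is a particle filter with $O(M)$ sampling steps. Let $K_{s,t}$ be the weighted kernel between steps $s$ and $t$. Then $\|K_{s,t}1\|_\infty\le C$, by (4) for complete iterations and boundedness of the $g_n$ for incomplete ones.

Let $\widehat\nu_t$ be the empirical measure at step $t$, multiplied by the product of the preceding average weights. It is unbiased for the unnormalized law. The error in its mass is a sum of martingale differences, whose $s$th term has variance at most $J^{-1}\|K_{s,t}1\|_\infty^2\,\mathbb E|\widehat\nu_s|^2$ (Del Moral 2004, Sect. 7.4).

The quantity $v=\max_t\mathbb E|\widehat\nu_t|^2$ therefore satisfies $v\le C+CMv/J$. We may assume that $J\ge2CM$, since otherwise the claim is vacuous. Then $v\le2C$, and the final mass has variance $O(M/J)$.

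By Chebyshev's inequality, the final mass exceeds $|\nu_M|/2$ except with probability $CM^{d+1}/J$. By Markov's inequality, the mass assigned to $\mathcal S_\sigma^c$ is below $\sigma|\nu_M|/2$ except with probability $\sigma$. ∎

### Proof of Theorem 5

Subtract from $\ell_n$ its value on $\mathcal R$, so that $\ell_n=0$ there and $\mathbb E\ell_n=-V$. Discard paths with some $|Z_n|>N$. They have prior probability at most $e^{-cN^2}$, whereas all weights lie between $e^{-CN}$ and $e^{CN}$.

Fix $0<\eta\le1/100$ with $a(1+\eta)<1$. Divide the observations into blocks with lengths $L\in[L_\tau,2L_\tau]$, and put $S=L\tau\asymp\tau^{-\eta}$ and $\Lambda=\log^3N$. Within a block, we replace all earlier parameters by the block's starting value $\theta$. This changes its log weight by $O(1)$. Call the resulting weight $\mathcal W$.

We first prove two bounds which, with probability tending to one, hold uniformly over blocks. Let $\varphi$ be bounded and uniformly continuous, with $\varphi\le\widetilde U$ on $\mathcal R$. For bounded $\xi\in\mathbb R^d$,

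$$\mathbb E_\theta\Big[\mathcal W\exp\Big\{\tau\sum_n\varphi(\vartheta_n)+\frac{\xi\cdot(\vartheta_L-\theta)}{\sqrt\tau}\Big\}\Big]\le\exp\big[S\{|\xi|^2/2+o(1)\}\big].\tag{8}$$

For $z,z'\in\mathcal R$ with $|z'-z|\le CS\sqrt\tau$ and $|\theta-z|\le\sqrt\tau$,

$$\mathbb E_\theta\big[\mathcal W;|\vartheta_L-z'|\le\sqrt\tau\big]\ge\exp\Big[-S\{\widetilde U(z)+o(1)\}-\frac{|z'-z|^2}{2L\tau^2}\Big].\tag{9}$$

**Step 1: the data.** Consider $l\le N$ consecutive variables bounded by $B$, each depending only on observations within distance $j\ge\log^2N$ of its index. Their sum is within

$$CB\sqrt{lj}\,\log N\tag{10}$$

of its mean, except with probability $e^{-c\log^2N}$. To see this, split the sum into $3j$ residue classes. In each class, replace the terms by independent copies, at a total variation cost per term of the mixing coefficient at lag $j$ (Berbee 1979). Then apply Hoeffding's inequality.

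Truncating $\ell_n$ at lag $\lceil\log^2N\rceil$ and using a net of polynomial size gives

$$\Big|\sum_{n\in I}\nabla^i(\ell_n+V)(\theta)\Big|\le\Lambda\sqrt{|I|},\qquad i=0,1,2,\tag{11}$$

for all intervals $I\subset[1,N]$ and all $|\theta|\le N^2$, except with probability $e^{-c\log^2N}$. We work on this event.

**Step 2: paths away from the ridge.** Put $G_j=\sum_{n=j}^L(\ell_n+V)$. Assumption 3 and summation by parts give

$$\log\mathcal W\le-\sum_nV(\vartheta_n)+G_1(\theta)+R,\qquad R=\sum_j\{G_j(\vartheta_j)-G_j(\vartheta_{j-1})+C\tau|Z_j|\}.$$

By (11), the $j$th term of $R$ is at most $\tau\nabla G_j(\vartheta_{j-1})\cdot Z_j+\Lambda\sqrt L\,\tau^2|Z_j|^2+C\tau|Z_j|$. Integrating successively gives $\mathbb Ee^{4R}\le\exp(CS^2\Lambda^2)$. Also $|G_1(\theta)|\le\Lambda\sqrt L\,r$, where $r=\operatorname{dist}(\theta,\mathcal R)\wedge1$, because $G_1$ vanishes on $\mathcal R$.

Suppose that $r>\tau^{1/2-3\eta}$. If the walk stays within $r/2$ of $\theta$, then $\sum V(\vartheta_n)\ge cLr^2$. It fails to do so with probability at most $C\exp(-cLr^2/S^2)$. By Hölder's inequality, the left side of (8) is at most

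$$\exp(\Lambda\sqrt L\,r+CS^2\Lambda^2-cLr^2/S^2)\le\exp(-c\tau^{-5\eta}).$$

If $r\le\tau^{1/2-3\eta}$, the same argument bounds by $\exp(-c\tau^{-5\eta})$ the contribution of paths with some $|Z_n|>\tau^{-3\eta}$ or some $|\vartheta_n-\theta|>\tau^{1/2-3\eta}$.

**Step 3: paths near the ridge.** Let $z\in\mathcal R$ and $x_n=\vartheta_n-z$. Suppose that $|x_n|\le C\tau^{1/2-3\eta}$ and $|Z_n|\le C\tau^{-3\eta}$ throughout the block. Then

$$\log\mathcal W=\sum_n\big\{s_n\cdot x_n-\tfrac12x_n^\top H(z)x_n+\tau b_n\cdot Z_n\big\}+O(1).\tag{12}$$

Here $s_n=\nabla\ell_n(z)$ is normal to $\mathcal R$, and the $b_n$ are bounded and do not depend on the path.

To verify (12), first expand each $\phi$ about the constant path $\vartheta_n$ and evaluate the linear coefficients at $z$. This produces the $b_n$, with total error $O(\tau^{1/2-7\eta})$. Next expand $\ell_n$ about $z$, with cubic error $O(\tau^{1/2-10\eta})$. Finally, replace $\nabla^2\ell_n(z)$ by $-H(z)$, holding $x_n$ fixed on stretches of length $\lceil\tau^{-1/4}\rceil$ and using (11). This costs $O(\Lambda\tau^{1/8-7\eta}+\tau^{1/4-7\eta})$.

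**Step 4: the Gaussian integral.** Work in a normal eigendirection of $H(z)$ with eigenvalue $h$. Let $s_n$ and $\Sigma$ now denote the corresponding scalar components. For a sequence $x$ put

$$\mathcal E(x)=\sum_{n=1}^L\{hx_n^2+\tau^{-2}(x_n-x_{n-1})^2\}.$$

With $2\cosh\omega=2+\tau^2h$, the sequence

$$u_n=\frac{\tau^2}{2\sinh\omega}\sum_{l=1}^Le^{-\omega|n-l|}s_l$$

solves $hu_n-\tau^{-2}(u_{n+1}-2u_n+u_{n-1})=s_n$ in the block. By (11) and summation by parts, $|u_n|\le C\Lambda\tau^{1/2}$ and $|u_{n+1}-u_n|\le C\Lambda\tau^{3/2}$.

A further summation by parts gives $\sum s_nu_n=\mathcal E(u)+O(\Lambda^2)$. For $x=u+y$, it also gives

$$\sum_ns_nx_n-\tfrac12\mathcal E(x)=\tfrac12\mathcal E(u)-\tfrac12\mathcal E(y)+O\big\{\Lambda^2+\Lambda\tau^{-1/2}(|y_0|+|y_L|)\big\}.\tag{13}$$

The $s_n$ have mean zero and exponentially decaying covariances, so $\mathbb E\sum s_nu_n=S\Sigma/(2\sqrt h)+o(S)$. Each summand of $\mathcal E(u)$ can be capped at $C\Lambda^2\tau$ without changing it on the event (11). Up to negligible error, it depends only on observations within distance $\tau^{-1}\log^2N$. By (10),

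$$\mathcal E(u)=S\Sigma/(2\sqrt h)+o(S).\tag{14}$$

A net in $z$, $h$ and the direction makes (14) uniform, with probability tending to one.

To prove (8), take $z$ nearest to $\theta$ and apply (G2) and (G3) to (12). On the paths of Step 3, $\tau\sum\varphi(\vartheta_n)\le S\{\widetilde U(z)+o(1)\}$. The tangential directions contribute at most $S|\xi|^2/2+o(S)$ to the exponent.

In a normal direction, comparison with the first and last $\lceil1/\tau\rceil$ terms shows that $y_0^2+y_L^2\le C\tau\mathcal E(y)$. The term $-\mathcal E(y)/2$ in (13) therefore absorbs the boundary errors and the terms in $\xi$ and $b_n$, at a cost of $O(\Lambda^2)$. By (14) and (G3), this direction contributes at most

$$-S\sqrt h/2+S\Sigma/(4\sqrt h)+o(S).$$

These contributions sum to $-S\widetilde U(z)+o(S)$, which proves (8).

For (9), use the lower bound in (G2), with the set $D$ from Lemma 1 and $\tau$ in place of $\sigma$. Choose the shift $w$ so that the path runs from $\theta$ to $z'$. Its tangential part is linear. Its normal part is $u$, corrected linearly over the first and last $\lceil1/\tau\rceil$ steps. The normal component of $z'-z$ is $O(S^2\tau)$, so the correction has $\mathcal E(y)=O(\Lambda^2)$. The tangential cost is at most $|z'-z|^2/(2L\tau^2)+O(1)$. Equations (12)–(14) and (G3) now give (9).

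**Step 5: the whole pass.** Put $T_N=N\tau^{3/2}$. Let $z$ be a curve in $\mathcal R$ from $\theta_0$ with Lipschitz constant $O(T_N)$. Multiplying (9) along it shows that the total mass is at least

$$\exp[-N\tau\{I_{T_N}(z)+o(1)\}].\tag{15}$$

The function $2\phi$ also satisfies our assumptions. Applying (8) to it, with $\xi=0$ and constant $\varphi$, bounds the second moment of the total weight by $e^{CN\tau}$. Together with (15) for the constant curve, this gives, for every event $E$,

$$\check{\mathbb P}(E)\le e^{CN\tau}\,\mathbb P(E)^{1/2}.\tag{16}$$

In case (c), $T_N\to0$. The prior probability of moving a distance $\epsilon$ is at most $C\exp(-c\epsilon^2N\tau/T_N^2)$, so (16) proves the claim.

In case (a), $T_N\to\infty$. Use (15) with a curve that travels at speed $T_N$ to a minimizer of $\widetilde U$ and stays there. Its action tends to $\min\widetilde U$. Choose $\varphi=\min\widetilde U+\chi$ in (8), with $\chi\ge0$ bounded away from zero outside $O$, and take $\xi=0$. Then $\check{\mathbb E}\exp\{\tau\sum\chi(\vartheta_n)\}\le e^{o(N\tau)}$. Jensen's inequality gives $N^{-1}\sum\check{\mathbb E}\chi(\vartheta_n)\to0$.

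In case (b), $T_N=T$. Let $z$ be a continuous curve from $\theta_0$, and let $\xi(t)$ be a step function. Multiplying (8) shows that, for each $\epsilon>0$, a small uniform ball about $z$ has mass at most

$$\exp\Big[-N\tau\Big\{\frac1T\int\xi\cdot dz-\frac12\int|\xi|^2dt+\int\varphi(z)\,dt-\epsilon\Big\}\Big]$$

for large $N$. Apart from $\epsilon$, the supremum of the expression in braces over $\xi$ and $\varphi$ is $I_T(z)$. It is infinite if $z$ leaves $\mathcal R$, since $\varphi$ may be arbitrarily large off the ridge.

By (16) and the Gaussian modulus of continuity, the linearly interpolated paths are exponentially tight at speed $N\tau$. Covering compact sets by finitely many balls extends the upper bound to closed sets. The functional $I_T$ has compact sublevel sets, so its infimum outside any neighborhood of its minimizers exceeds its minimum. Lipschitz curves in $\mathcal R$ approach that minimum. Comparison with (15) proves (b). ∎

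### Proof of Corollary 1

A curve that descends $\widetilde U$ from $\theta_0$ at a small speed $\epsilon$ changes the action of the constant curve by at most $-c\epsilon+C\epsilon^2$. Hence no minimizer of $I_T$ is constant. By strict convexity, the time average of each minimizer lies in the interior of the body bounded by $\mathcal R$. These averages form a compact set, so their convex hull is at a positive distance from $\mathcal R$.

By (16), $\check{\mathbb P}(\max_n|\vartheta_n-\theta_0|>x)\le\exp\{N\tau(C-cx^2)\}$, which gives uniform integrability. Theorem 5(b) therefore implies that $\bar\theta$ approaches this convex hull, on which $V\ge c$. It also implies that $V(\vartheta_N)\to0$. Finally, (11) gives $\ell(\theta)-\ell(\theta_0)=-NV(\theta)+O(\Lambda\sqrt N)$ uniformly on bounded sets. Both claims follow. ∎
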